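\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\Xs}{X_\star}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}

\title{Spectral Decay and Benign Landscapes at the Information Limit\\
in Low-Tubal-Rank Tensor Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that decay of the target's singular values removes spurious local minima from factorized low-tubal-rank tensor sensing. Let $d$ be the dimension of the model. If the singular values of the Fourier slices are spread over enough scales, comparably across frequencies, then $(1+\varepsilon)d$ Gaussian measurements leave no spurious second-order critical point. This holds at the exact tubal rank, is stable under noise, and includes matrix sensing. For large square slices we prove that decay is necessary, and we find the order of the critical oversampling for geometric spectra. We also determine the exact restricted isometry threshold of every target at every factor width.
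\end{abstract}

\section{Introduction}

Under the t-product \cite{km}, a third-order tensor behaves like a family of matrices indexed by frequency, and its tubal rank is the largest rank in the family. A tensor $\mathcal X_\star\in\mathbb R^{n_1\times n_2\times n_3}$ of tubal rank $r_\star$ can be estimated from $m$ linear measurements $y=\M(\mathcal X_\star)+w$ by minimizing
\[
f(\mathcal U,\mathcal V)=\tfrac12\|\M(\mathcal U*\mathcal V^*)-y\|^2
+\tfrac18\|\mathcal U^**\mathcal U-\mathcal V^**\mathcal V\|_F^2
\]
over factors of width $r\ge r_\star$. The tensors that such factors represent form a set of dimension
\[
d=n_3\,r\,(n_1+n_2-r).
\]

Agyei-Kodie, Huang, Li and Liang \cite{src} proved that $f$ has no spurious local minima when $w=0$, $r=r_\star$, and $\M$ has the tubal restricted isometry property (t-RIP) with constant below $1/5$. The available Gaussian guarantee for this property asks for a large multiple of $d$ measurements. Their imaging experiment succeeds with fewer than $2d$, in a regime where their hypothesis cannot hold, and they display $d$ only as a reference value. This raises a first question: \emph{can the landscape be benign when the number of measurements barely exceeds the number of parameters?}

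\medskip\noindent{\bf A motivating example.}
Suppose that every Fourier slice has singular values $2^{-1},\dots,2^{-r_\star}$, and take $r=r_\star$. Seen from a point whose error has size $2^{-j}$, the target is nearly a tensor of tubal rank $j$, so about $r-j$ columns of each factor are spare. It was shown in \cite{src} that an exact-width model can be overparameterized at some \emph{frequencies}, and that this flattens the objective near its minimizers. In the example it is overparameterized at almost all \emph{scales}. Our second question is: \emph{does hidden overparameterization of either kind improve the global landscape?}

\medskip
The two kinds behave differently. Overparameterization across scales brings the sample size for a benign landscape down to $(1+\varepsilon)d$. Overparameterization across frequencies cannot do so for large square slices: at bounded width, every nonzero target has spurious minima at a sample size exceeding $d$ by a fixed proportion.

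\subsection{Related work}

\noindent{\bf Low-tubal-rank tensor recovery.}
Tensor nuclear norm minimization is guaranteed to succeed with about $3d$ Gaussian measurements \cite{lu}, and random operators satisfy t-RIP with $O(d)$ measurements \cite{trip}. Local rates for the balanced objective were recently obtained in \cite{cz}. For matrices, $d+1$ Gaussian measurements identify a fixed target, while the guarantee for all targets at once uses nearly $2d$ when the rank is small \cite{enp}.

\medskip\noindent{\bf Matrix landscapes and overparameterization.}
Benign landscapes under RIP go back to \cite{bns,gjz,zhu}. The closest results to ours are those of Zhang \cite{zhang} and McRae and Zhang \cite{mz}, who show that $\delta<1/(1+\sqrt{r_\star/r})$ is sufficient, and is sharp for a target with equal singular values. Spurious minima under Gaussian measurements are observed numerically in \cite{mz}. McRae \cite{mcrae} needs an upper isometry bound only on one tangent space, but requires the ratio of the upper and lower constants to be below about $1.42$. None of these results reaches $(1+\varepsilon)d$ measurements. Our deterministic step combines the second-order bound of Ha, Liu and Barber \cite{hlb} with an Eckart--Young argument in the spirit of \cite{zhang}, keeping track of each singular value.

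\medskip\noindent{\bf The role of decay.}
In low-rank recovery, a large condition number usually increases the sample size in a guarantee; see \cite{wu} for a recent example. In sparse problems, decaying amplitudes are known to help particular decoders, such as orthogonal matching pursuit \cite{dw} and successive decoding of superposition codes \cite{jb}. We prove an effect of this type for all second-order critical points of a fixed objective.

\subsection{Main contributions}

The results are expressed through a number $\nu\in[1,r_\star]$, defined in Section~\ref{sec:res}. Up to constant factors, it is the largest number of singular values of one slice that lie within a factor of two of each other.

\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $\nu\le e^{-C/\varepsilon}r$ and the slices have comparable spectra, then $(1+\varepsilon)d$ Gaussian measurements give a benign landscape (Theorem~\ref{thm:main}). Comparability is vacuous for matrices, and it can be dropped after a small relative increase of the width. With noise, every second-order critical point has error $O_\varepsilon(\|w\|)$.

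\item For large square slices, spurious minima exist when the oversampling is below a level set by the stable rank (Theorem~\ref{thm:lower}). For geometric spectra with $r/\nu$ large the two theorems match, and the critical value of $m/d-1$ has order $1/\log(r/\nu)$.

\item We give a formula for the sharp t-RIP threshold of each target (Theorem~\ref{thm:rip}). It implies that $O(\nu/(1-\delta)^2)$ extra columns suffice for any $\delta<1$, however large $r_\star$ is.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation and the measure of decay. Section~\ref{sec:main} states and proves the three theorems. Section~\ref{sec:ill} applies them to geometric spectra, and Section~\ref{sec:concl} records what remains open.

\section{Preliminaries and Problem Setup}\label{sec:prelim}

\subsection{Notation and the t-product}

For a real $n_1\times n_2\times n_3$ tensor, let $Z_k$ be the $k$-th frontal slice of its unnormalized Fourier transform along the third mode, divided by $\sqrt{n_3}$. We identify the tensor with the block-diagonal matrix $Z=\operatorname{diag}(Z_1,\dots,Z_{n_3})$. This preserves inner products if $\ip AB=\operatorname{Re}\operatorname{tr}A^HB$. Real tensors form a Euclidean space $\TT$, in which slices at paired frequencies are conjugate and slices at self-paired frequencies are real. All subspaces, rank profiles and singular vectors below are chosen with this symmetry.

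We write $\rank Z=\sum_k\rank Z_k$ for the \emph{total} rank; the tubal rank is $\max_k\rank Z_k$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ of a matrix are the operator, Frobenius and nuclear norms, and $A^\dagger$ is the pseudoinverse. The letters $C,c$ denote positive absolute constants that may change from line to line.

\subsection{Low-tubal-rank tensor sensing}

Assume $1\le r_\star\le r\le\min(n_1,n_2)$, and put
\[
n=n_1+n_2,\qquad R=rn_3,\qquad\text{so that}\qquad d=R(n-r)\ge Rn/2\ge Rr .
\]
Dividing the Fourier slices of the factors by $n_3^{1/4}$ turns the objective into
\[
f(U,V)=\tfrac12\|\M(UV^H)-y\|^2+\tfrac18\|U^HU-V^HV\|_F^2,\qquad y=\M\Xs+w .
\]
A \emph{second-order critical point} has zero gradient and positive semidefinite Hessian. For a factor pair we write
\[
X=UV^H,\qquad E=X-\Xs,\qquad G=\M^*(\M X-y),\qquad \tau_k=\sigma_r(X_k).
\]
If $X$ locally minimizes $\|\M X-y\|$ among tensors of tubal rank at most $r$, then each balanced factorization of $X$ locally minimizes $f$.

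The operator $\M:\TT\to\mathbb R^m$ has the $(s,\delta)$-t-RIP if $\bigl|\|\M Z\|^2-\|Z\|_F^2\bigr|\le\delta\|Z\|_F^2$ whenever $Z$ has tubal rank at most $s$. It is \emph{Gaussian} if its entries are independent $\mathcal N(0,1/m)$ variables. We use standard $\chi^2$ tail bounds, Gaussian concentration, and Gordon's theorem \cite{gordon} in the following form. For a set $\mathcal K$ of unit tensors let $\mathsf w(\mathcal K)=\E\sup_{v\in\mathcal K}\ip gv$, with $g$ standard Gaussian in $\TT$. Then, for $u>0$,
\begin{equation}\label{eq:gordon}
\Prob\Bigl(\inf_{v\in\mathcal K}\|\M v\|<1-\frac{\mathsf w(\mathcal K)+1+u}{\sqrt m}\Bigr)\le e^{-u^2/2}.
\end{equation}

\subsection{Multi-rank at finite resolution}\label{sec:res}

Let $\sigma_{k,1}\ge\dots\ge\sigma_{k,r}\ge0$ be the leading singular values of the slice $X_{\star,k}$, and let $\rho_k$ be its rank. Define
\[
\rho_k(t)=\#\{i:\sigma_{k,i}>t\},\qquad
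\nu=\max_{k}\max_{\emptyset\ne J\subseteq[\rho_k]}
\frac{(\sum_{i\in J}\sigma_{k,i})^2}{\sum_{i\in J}\sigma_{k,i}^2},\qquad
\nu_0=\frac{\|\Xs\|_F^2}{\sum_k\|X_{\star,k}\|^2}.
\]
Thus $(\rho_k(t))_k$ is the multi-rank at resolution $t$, and $\nu_0$ is an average stable rank. For $J\subseteq[r]$, $t>0$ and $a\ge1$,
\begin{equation}\label{eq:nu}
\sum_{i\in J}(2t\sigma_{k,i}-\sigma_{k,i}^2)\le\nu t^2,\qquad
\sum_{i:\,\sigma_{k,i}\le t}\sigma_{k,i}^2\le\nu t^2,\qquad
\rho_k(t)-\rho_k(at)\le a^2\nu .
\end{equation}
The first bound is the arithmetic--geometric mean inequality, and each bound implies the next. The second also gives $1\le\nu_0\le\nu$.

\begin{definition}\label{def:graded}
Let $0<\theta\le1/2$. The target is \emph{$\theta$-graded} at width $r$ if
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\nu\le\theta^2r$, and
\item for every $t>0$ with $\max_k\rho_k(t)>(1-\theta)r$, we have $\sum_k\rho_k(t)\ge(1-2\theta)R$.
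\end{enumerate}
\end{definition}

\begin{remark}
Condition (b) always holds for matrices ($n_3=1$). Given (a), it holds if $\sigma_{k,i}\le\theta^{-1/2}\sigma_{l,i}$ for all $i,k,l$, since then $\rho_k(t)\le\rho_l(t)+\theta r$ by \eqref{eq:nu}. It also holds whenever $r_\star\le(1-\theta)r$. Hence any target with $\nu\le\theta^2r_\star$, whatever its multi-rank, is $\theta$-graded at width $\lceil r_\star/(1-\theta)\rceil$, provided this width is at most $\min(n_1,n_2)$. Passing to that width multiplies $d$ by at most $1+3\theta$.
\end{remark}

\section{Main Results}\label{sec:main}

\subsection{Benign Landscape at the Information Limit}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $0<\varepsilon\le1$, and let $\Xs$ be $\theta$-graded at width $r$ with $\theta\le e^{-C/\varepsilon}$. Let $\M$ be Gaussian with
\[
m\ge(1+\varepsilon)d .
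\]
With probability at least $1-e^{-\theta m}$, for every $w\in\mathbb R^m$, every second-order critical point of $f$ satisfies
\[
\|UV^H-\Xs\|_F\le e^{C/\varepsilon}\|w\| .
\]
In particular, when $w=0$, every local minimizer recovers $\Xs$ and every nonglobal critical point is a strict saddle.
\end{theorem}

\begin{remark}
The leading constant $1$ is optimal. If all $\rho_k=r$, the model is a $d$-dimensional manifold near $\Xs$. For $m<d$, the implicit function theorem almost surely gives a continuum of exact fits. The theorem also covers model mismatch. If $\Xs$ is the truncated t-SVD of a fixed tensor $X_{\rm raw}$ and $y=\M X_{\rm raw}$, then $\|w\|\le2\|X_{\rm raw}-\Xs\|_F$ with probability at least $1-e^{-m/2}$.
\end{remark}

At this sample size we can bound the distortion of $\M$ on the errors $X-\Xs$ only by a large constant. The proof shows that spare columns overcome any fixed distortion, so a spurious point can have only a few of them at the scale of its own error. That error then lies near a fixed linear space plus a tensor of small total rank. After the linear space is eliminated, the remaining measurements are nearly isometric on such tensors, which excludes the point.

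\subsubsection{Deterministic estimates}

The first lemma is the tubal form of matrix results in \cite{zhu,hlb}.

\begin{lemma}\label{lem:soc}
Suppose that $\|\M Z\|^2\le L\|Z\|_F^2$ for all $Z$ of tubal rank at most two. At every second-order critical point,
\[
GX^H=0,\qquad X^HG=0,\qquad \|G_k\|\le L\tau_k\quad(k\in[n_3]).
\]
\end{lemma}

\begin{proof}
Let $B=U^HU-V^HV$. Stationarity reads $GV=-\frac12UB$ and $G^HU=\frac12VB$. Comparing the two resulting expressions for $U^HGV$ gives $U^HUB+BV^HV=0$. Taking the inner product with $B$ gives $UB=VB=0$. Hence $B^2=0$, so $B=0$, $GV=0$ and $G^HU=0$.

Suppose $G_k\ne0$, and let $a,b$ be its leading left and right singular vectors. Then $U_k^Ha=V_k^Hb=0$. Because $B=0$, the smallest eigenvalue of $U_k^HU_k=V_k^HV_k$ is $\tau_k$; let $v$ be a unit eigenvector for it. Move along $(av^H,-bv^H)$ at frequency $k$, and along its conjugate at the paired frequency. The balancing term stays zero, and the slice becomes $X_k+t\xi-t^2ab^H$, where $\rank\xi\le2$ and $\|\xi\|_F^2=2\tau_k$. The second derivative of $f$ is at most $2L\tau_k-2\|G_k\|$ times the number of frequencies moved, and it is nonnegative.
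\end{proof}

\begin{lemma}\label{lem:match}
Let $X,Y$ be $n_1\times n_2$ matrices of rank at most $r$, and put $\tau=\sigma_r(X)$ and $\sigma_i=\sigma_i(Y)$. Suppose $SX^H=0$, $X^HS=0$ and $\|S\|\le K\tau$. For every $\beta\ge0$,
\[
\|X-Y\|_F^2-2\ip SY+\beta\|S\|_F^2\ \ge\ \sum_{i=1}^r
\min\Bigl\{(\tau-\sigma_i)_+^2,\ \tau^2+\min_{0\le s\le K\tau}(\sigma_i^2-2s\sigma_i+\beta s^2)\Bigr\}.
\]
\end{lemma}

\begin{proof}
If $\tau=0$, then $S=0$ and the right side is zero. Let $\tau>0$. The left side equals
\[
\|X\|_F^2+\|Y\|_F^2+\beta\|S\|_F^2-2\ip{X+S}Y ,
\]
and von Neumann's inequality gives $\ip{X+S}Y\le\sum_{i\le r}\sigma_i\,\sigma_i(X+S)$. The nonzero singular values of $X+S$ are those of $X$ together with those of $S$. An index $i$ paired with a singular value $x\ge\tau$ of $X$ contributes $(x-\sigma_i)^2\ge(\tau-\sigma_i)_+^2$. An index paired with a singular value $s$ of $S$ contributes $\sigma_i^2-2s\sigma_i+\beta s^2$. Each index of the second type leaves one singular value of $X$ unpaired, which contributes at least $\tau^2$. The remaining terms are nonnegative.
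\end{proof}

For a resolution $t>0$, let $P,Q$ project onto the left and right singular vectors of $\Xs$ with singular value above $t$. Put
\[
A=P\Xs Q,\qquad A'=\Xs-A,\qquad T_t=\{Z\in\TT:(I-P)Z(I-Q)=0\}.
\]
At most $R+1$ pairs $(P,Q)$ arise. We have $\dim T_t\le d$, and elements of $T_t$ have total rank at most $2R$. Given a nonzero error $E$, put
\[
\Delta=\|E\|_F,\qquad\lambda=\Delta/\sqrt{n_3\nu},\qquad E=E'+E'',
\]
where $E''$ collects the singular components of $E$ above $\lambda$. Then $\|E'\|\le\lambda$ and $\rank E''\le n_3\nu$.

\begin{lemma}\label{lem:schur}
Let $X\neq\Xs$ have tubal rank at most $r$, let $0<\zeta\le1/2$, and take $t=\lambda/\zeta$. Then
\[
(I-P)E(I-Q)=F-A'+\Theta,
\]
where $F,\Theta\in T_t^\perp$, $\ \rank F_k\le r-\rho_k(t)+2\rank E''_k$, and $\|\Theta\|_F\le2\zeta\Delta$.
\end{lemma}

\begin{proof}
Write $Y=\Xs+E'=X-E''$ in $2\times2$ block form with respect to $P,Q$. The singular values of $Y_{11}$ exceed $t-\lambda$. Thus $\Theta=E'_{21}Y_{11}^{-1}E'_{12}$ satisfies $\|\Theta\|_F\le\lambda\Delta/(t-\lambda)\le2\zeta\Delta$. The Schur complement $A'+E'_{22}-\Theta$ has rank $\rank Y_k-\rho_k(t)$ in slice $k$, and $\rank Y_k\le r+\rank E_k''$. Let $F$ be this complement plus $E''_{22}$.
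\end{proof}

\subsubsection{Gaussian estimates}

We need covering numbers whose exponent is exactly the dimension. The argument for subspaces is that of Szarek \cite{szarek}.

\begin{lemma}\label{lem:net}
Fix $t$, put $j_k=\rho_k(t)$, and let $0\le p_k\le\min(n_1,n_2)-j_k$. For $0<\zeta<1$, the unit sphere of the cone
\[
\mathcal C(t,p)=\{Z\in\TT:\rank\bigl((I-P_k)Z_k(I-Q_k)\bigr)\le p_k\text{ for all }k\}
\]
contains a $\zeta$-net of size at most $(C/\zeta)^D$, where $D=\sum_k(j_k+p_k)(n-j_k-p_k)$.
\end{lemma}

\begin{proof}
By the CS decomposition, each $p$-dimensional subspace of $\mathbb R^b$ or $\mathbb C^b$ is the image of a fixed one under $\exp\bigl(\begin{smallmatrix}0&-B^H\\B&0\end{smallmatrix}\bigr)$, where $B$ is $(b-p)\times p$ and $\|B\|\le\pi/2$. This map is $1$-Lipschitz in operator norm. In each slice choose a $p_k$-dimensional subspace containing the row space of the block $(I-P_k)Z_k(I-Q_k)$. A volume bound for the matrices $B$ shows that $(C/\zeta)^{D_1}$ choices approximate all the corresponding projections within $\zeta/4$, where $D_1=\sum_kp_k(n_2-j_k-p_k)$. Here a conjugate pair is counted twice, which gives its real dimension.

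Projecting the blocks onto the approximating subspaces moves a unit tensor by at most $\zeta/4$. The result lies in the unit ball of a linear space of dimension $D_2=\sum_k[j_k(n-j_k)+p_k(n_1-j_k)]$. Cover each such ball at radius $\zeta/4$, and note that $D_1+D_2=D$. Moving the centers onto the sphere of the cone at most doubles the covering radius.
\end{proof}

For large $t$ we have $P=Q=0$, and the cone consists of the tensors with slice ranks at most $p_k$. A difference of two such tensors is a sum of two orthogonal ones. Hence the supremum of a seminorm or a bilinear form over unit spheres of such cones is at most twice its largest absolute value on $1/8$-nets. The number of profiles $p$ is at most $(n/2+1)^{n_3}\le2^d$.

For the rest of this subsection, assume that $\Xs$ is $\theta$-graded, that $m\ge(1+\varepsilon)d$, and that
\[
\eta=e^{-C_0/\varepsilon},\qquad\omega=\eta^3,\qquad\theta\le\eta^{11}.
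\]
The absolute constant $C_0$ is chosen last, and the constants $C,c,L$ do not depend on it. Since $\nu\ge1$, we have $\theta r\ge1/\theta$ and $\theta m\ge R/\theta$.

\begin{lemma}\label{lem:two}
There is an absolute constant $L\ge1$ such that, with probability at least $1-2e^{-m}$,
\begin{align}
\|\M Z\|^2&\le L\|Z\|_F^2&&\text{whenever }\rank Z\le5R,\label{eq:up}\\
\|\M(X-\Xs)\|&\ge\eta\|X-\Xs\|_F&&\text{whenever $X$ has tubal rank at most }r.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
The $1/8$-nets for all profiles of total rank at most $5R$ have at most $C^m$ points altogether. For each point, $\Prob(\|\M Z\|>1+u)\le e^{-mu^2/2}$. This proves \eqref{eq:up}.

Next consider all cones $\mathcal C(t,p)$ with $\sum_k(j_k+p_k-r)_+\le\varepsilon R/4$. Their elements have total rank at most $3R$, and
\[
D\le d+\varepsilon Rn/4\le(1+\varepsilon/2)d\le(1-\varepsilon/4)m .
\]
Take an $\eta$-net of the unit sphere of each. For a unit tensor, $\Prob(\|\M Z\|\le s)\le(\sqrt e\,s)^m$. Therefore every net point satisfies $\|\M Z\|\ge8\sqrt L\,\eta$, except with probability at most
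\[
(R+1)2^d(C/\eta)^{(1-\varepsilon/4)m}(C\eta)^m\le(C\eta^{\varepsilon/4})^m\le e^{-m}.
\]

Given $X\ne\Xs$, apply Lemma~\ref{lem:schur} with $\zeta=\eta$. Let $A''$ be the part of $A'$ with singular values at most $\eta\lambda$. By \eqref{eq:nu}, $\|A''\|_F\le\eta\Delta$, and each slice of $A'-A''$ has rank at most $\eta^{-4}\nu$. The component of $E+A''-\Theta$ in $T_t^\perp$ is $F-(A'-A'')$. Its slice ranks $p_k$ satisfy
\[
\sum_k(j_k+p_k-r)_+\le(2+\eta^{-4})n_3\nu\le3\eta^{-4}\theta^2R\le\varepsilon R/4 .
\]
So $E/\Delta$ is within $3\eta$ of one of the cones, and hence within $7\eta$ of a net point. The difference has total rank at most $5R$. Now \eqref{eq:up} gives $\|\M E\|\ge\sqrt L\,\eta\Delta$.
\end{proof}

The next lemma eliminates the linear space $T_t$. We write $\mathcal P_T$ for orthogonal projection onto $T$.

\begin{lemma}\label{lem:defl}
Outside an event of probability at most $e^{-2\theta m}$, the bound \eqref{eq:up} implies the following for all $t>0$ and $E\in\TT$. Put $T=T_t$ and $\alpha=1-\dim T/m\ge\varepsilon/2$. Suppose that
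\[
u:=\alpha^{-1}\mathcal P_T\M^*\M E+\mathcal P_{T^\perp}E=u_1+u_2,\qquad
\rank u_1\le10\theta R,\quad\rank u_2\le5R .
\]
Then every $\xi\in\TT$ with $\rank\xi\le10\theta R$ satisfies
\[
|\ip\xi{\M^*\M E-\alpha E}|\le C\bigl(\omega\|u_1\|_F+\|u_2\|_F\bigr)\|\xi\|_F .
\]
\end{lemma}

\begin{proof}
Fix $T$. Let $\M_T$ be the restriction of $\M$ to $T$, let $W=\M_T^*\M_T$, and let $\Pi$ project onto the orthogonal complement of the range of $\M_T$. Subscripts $T$ and $\perp$ denote components in $T$ and $T^\perp$. The definition of $u$ gives
\[
E_T=W^{-1}(\alpha u_T-\M_T^*\M u_\perp),\qquad
\M E=\Pi\M u_\perp+\alpha\M_TW^{-1}u_T .
\]
Thus $\ip\xi{\M^*\M E-\alpha E}$ equals the bilinear form
\begin{align*}
\mathcal B(\xi,u)={}&\alpha\ip{\xi_T}{(I-\alpha W^{-1})u_T}
+\bigl[\ip{\M\xi_\perp}{\Pi\M u_\perp}-\alpha\ip{\xi_\perp}{u_\perp}\bigr]\\
&+\alpha\ip{\M_TW^{-1}\xi_T}{\M u_\perp}+\alpha\ip{\M\xi_\perp}{\M_TW^{-1}u_T}.
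\end{align*}
By \eqref{eq:gordon}, the least singular value of $\M_T$ is at least $\alpha/4$, except with probability $e^{-c\varepsilon^2m}$. Projection onto $T^\perp$ does not increase rank. Together with \eqref{eq:up}, this gives $|\mathcal B(\xi,u_2)|\le C\|\xi\|_F\|u_2\|_F$.

For a fixed unit $v\in T$, the variable $\ip v{W^{-1}v}$ has the law of $m/\chi^2_{\alpha m+1}$. For a fixed unit $v\in T^\perp$, the variable $\|\Pi\M v\|^2$ has the law of $\chi^2_{\alpha m}/m$. Fix unit tensors $\xi,u$. By polarization, the first two terms of $\mathcal B(\xi,u)$ are each at most $\omega$ in absolute value, except with probability $Ce^{-c\omega^2\alpha m}$. Given $\M_T$, the last two terms are centered Gaussians with variances at most $\alpha^2\ip{\xi_T}{W^{-1}\xi_T}/m$ and $\alpha^2\ip{u_T}{W^{-1}u_T}/m$. These variances are at most $2/m$ except with probability $Ce^{-c\alpha m}$. Hence
\[
\Prob\bigl(|\mathcal B(\xi,u)|>4\omega\bigr)\le Ce^{-c\omega^2\varepsilon m}.
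\]

Let $q=10\theta R\ge n_3$. At most $2^{q+n_3}$ profiles have total rank at most $q$, and each has a $1/8$-net of size at most $C^{qn}$. There are therefore at most $e^{C\theta m}$ choices of $T$ and of a pair of net points. Since $\theta\le\eta^5\omega^2$, the union bound has total probability at most $e^{-2\theta m}$. Outside that event, $|\mathcal B(\xi,u_1)|\le8\omega\|\xi\|_F\|u_1\|_F$.
\end{proof}

\subsubsection{Proof of the landscape theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conclusions of Lemmas~\ref{lem:two} and~\ref{lem:defl} hold together with probability at least $1-e^{-\theta m}$. On this event, suppose that a second-order critical point has $\|w\|<\omega\Delta$. We derive a contradiction. Since $G=\M^*(\M E-w)$, the bounds \eqref{eq:low} and \eqref{eq:up} give
\begin{gather}
\ip GE\ge\tfrac12\eta^2\Delta^2,\label{eq:GE}\\
|\ip GZ|\le C\Delta\|Z\|_F,\qquad|\ip{\M^*w}Z|\le C\omega\Delta\|Z\|_F\qquad(\rank Z\le5R).\label{eq:dual}
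\end{gather}
By Lemma~\ref{lem:soc}, $\ip GE=-\ip G\Xs$.

\medskip\noindent\emph{Step 1: few columns are spare.}
Let $S=-2\eta^{-2}G$ and $K=2L\eta^{-2}$. Then $\|S_k\|\le K\tau_k$, and \eqref{eq:GE} gives $\Delta^2-2\ip S\Xs\le-\Delta^2$. Apply Lemma~\ref{lem:match} to each slice with $\beta=0$. Its $i$-th term is the smaller of $(\tau_k-\sigma_{k,i})_+^2$ and $\tau_k^2+(\sigma_{k,i}^2-2K\tau_k\sigma_{k,i})$. By \eqref{eq:nu}, the terms $\sigma_{k,i}^2-2K\tau_k\sigma_{k,i}$ that occur sum to at least $-K^2\nu\tau_k^2$. What remains of each term is nonnegative, and is at least $\tau_k^2/4$ if $\sigma_{k,i}\le\tau_k/2$. Hence
\[
\Delta^2\le\sum_k\tau_k^2\Bigl[K^2\nu-\tfrac14\bigl(r-\rho_k(\tau_k/2)\bigr)\Bigr].
\]
The slices with $\tau_k\le\lambda/(2K)$ contribute at most $\Delta^2/4$ in total. So some $k$ has $\tau_k>\lambda/(2K)$ and $r-\rho_k(\tau_k/2)<4K^2\nu\le\theta r$. Definition~\ref{def:graded}(b) therefore applies at resolution $\lambda/(4K)$. Passing to $t=\lambda/\omega$ by \eqref{eq:nu}, we obtain
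\begin{equation}\label{eq:few}
\sum_k\bigl(r-\rho_k(t)\bigr)\le2\theta R+(4K/\omega)^2\theta^2R\le3\theta R .
\end{equation}
We use this $t$ from now on. Note that $\rank A'\le3\theta R$, $\ \rank E''\le\theta R$, and $\|E'\|\,\|A^\dagger\|\le\omega$.

\medskip\noindent\emph{Step 2: the gradient agrees with $\alpha E$ on tensors of small rank.}
The tensor $u$ of Lemma~\ref{lem:defl} is
\[
u=\alpha^{-1}\mathcal P_TG+\alpha^{-1}\mathcal P_T\M^*w+\mathcal P_{T^\perp}E .
\]
It has total rank at most $4R$ and Frobenius norm at most $C\Delta/\alpha$. By \eqref{eq:dual}, $\|\mathcal P_T\M^*w\|_F\le C\omega\Delta$. By Lemma~\ref{lem:schur} with $\zeta=\omega$ and \eqref{eq:few}, $\mathcal P_{T^\perp}E$ is within $2\omega\Delta$ of $F-A'$, which has total rank at most $8\theta R$.

Since $P=\Xs A^\dagger$ and $Q=A^\dagger\Xs$, the identities $X^HG=0$ and $GX^H=0$ yield
\[
\mathcal P_TG=PG+(I-P)GQ=-(EA^\dagger)^HG-(I-P)G(A^\dagger E)^H .
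\]
Substitute $E=E'+E''$. The terms containing $E''$ have total rank at most $2\theta R$. The matrices $E'A^\dagger$ and $A^\dagger E'$ have rank at most $R$ and operator norm at most $\omega$. By \eqref{eq:dual} and duality, the terms containing $E'$ have Frobenius norm at most $C\omega\Delta$.

Thus $u=u_1+u_2$ with $\rank u_1\le10\theta R$, $\ \rank u_2\le5R$ and $\|u_2\|_F\le C\omega\Delta/\alpha$. Lemma~\ref{lem:defl} and \eqref{eq:dual} give
\begin{equation}\label{eq:test}
|\ip\xi{G-\alpha E}|\le C\alpha^{-1}\omega\Delta\|\xi\|_F\qquad(\rank\xi\le10\theta R).
\end{equation}

\medskip\noindent\emph{Step 3: the contradiction.}
Let $\bar P,\bar Q$ project onto the orthogonal complements of the column and row spaces of $X$, so that $G=\bar PG\bar Q$. Put $N=\bar P\Xs\bar Q=-\bar PE\bar Q$. From $A=\Xs A^\dagger\Xs$ we get
\[
N=\bar P(A'+E''A^\dagger E)\bar Q+\bar PE'A^\dagger E\bar Q .
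\]
The first summand has slice ranks $p_k$ with $\sum_kp_k\le4\theta R$. The second has Frobenius norm at most $\omega\Delta$. Write $g_{k,i}=\sigma_i(G_k)$ and $b_{k,i}=\sigma_i(N_k)$ for $i\le r$. By \eqref{eq:dual} and the Eckart--Young theorem,
\begin{equation}\label{eq:sums}
\sum_{k,i}g_{k,i}^2\le C\Delta^2,\qquad\sum_{k,i}b_{k,i}^2\le\Delta^2,\qquad
\sum_k\sum_{i>p_k}b_{k,i}^2\le\omega^2\Delta^2 .
\end{equation}

Let $\xi_0$ be the best approximation of $E+N=E-\bar PE\bar Q$ with slice ranks at most $p_k$, and let $\xi=\xi_0-\bar P\xi_0\bar Q$. Then $\rank\xi\le8\theta R$ and $\|\xi\|_F\le\|\xi_0\|_F$. Moreover $\ip\xi G=0$ and $\ip\xi E=\|\xi_0\|_F^2$. So \eqref{eq:test} gives $\|\xi_0\|_F\le C\alpha^{-2}\omega\Delta$.

The matrices $X_k$ and $N_k$ have orthogonal column spaces and orthogonal row spaces, and $X+N=(E+N)+\Xs$. Weyl's inequality gives
\[
\sigma_i(E_k+N_k)\ge\sigma_{r+i}(X_k+N_k)\ge\min(\tau_k,b_{k,i}).
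\]
Since $g_{k,i}\le L\tau_k$, it follows that
\[
g_{k,i}b_{k,i}\le\min(g_{k,i},b_{k,i})(g_{k,i}+b_{k,i})\le L\,\sigma_i(E_k+N_k)(g_{k,i}+b_{k,i}).
\]
Use this for $i\le p_k$, and the last bound of \eqref{eq:sums} for $i>p_k$. Von Neumann's inequality and Cauchy--Schwarz give
\[
\ip GE=-\ip GN\le\sum_{k,i}g_{k,i}b_{k,i}\le C\Delta\|\xi_0\|_F+C\omega\Delta^2\le C\varepsilon^{-2}\eta^3\Delta^2 .
\]
For large $C_0$ this contradicts \eqref{eq:GE}. Hence $\Delta\le\omega^{-1}\|w\|$, and the theorem holds with $C=11C_0$.
\end{proof}

\subsection{Spurious Minima under Slow Decay}

We now show that Theorem~\ref{thm:main} needs decay, and that its exponential dependence on $1/\varepsilon$ cannot be avoided.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix $\Lambda\ge1$ and $0<\varepsilon\le c/\log(2\Lambda)$. Consider a sequence of noiseless Gaussian problems, with arbitrary $n_3$, such that
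\[
n_1=n_2,\qquad n_1/r\to\infty,\qquad\nu_0\ge r/\Lambda,\qquad m/d\to1+\varepsilon .
\]
With probability tending to one, $f$ has a nonglobal local minimizer with $\|UV^H-\Xs\|_F\ge2\|\Xs\|_F$.
\end{theorem}

Because $\nu_0\ge1$, for fixed $r$ the theorem applies with $\Lambda=r$ to every nonzero target. Its multi-rank and the distribution of its energy over frequencies play no role.

The proof finds a distant tensor that nearly fits the data and is surrounded by a barrier. A second moment bound does this with probability $e^{-o(m)}$. Concentration then raises the probability to $1-o(1)$, a device due to Frieze \cite{frieze}.

\begin{proof}
Normalize $\|\Xs\|_F=1$. For a small absolute constant $c_1\le1/10$, put
\[
s=c_1\varepsilon\Lambda^{-1/2},\qquad\varrho=\varepsilon s/400,\qquad t=\varrho^2/16 .
\]

\medskip\noindent\emph{Step 1: candidates.}
In each slice, fix subspaces of dimension $n_1-r$ orthogonal to the column space and to the row space of $X_{\star,k}$. All candidates have their columns and rows in these subspaces. Call $k$ \emph{heavy} if $\|X_{\star,k}\|^2>\Lambda/(\varepsilon R)$, and \emph{light} otherwise. Since $\sum_k\|X_{\star,k}\|^2\le\Lambda/r$, fewer than $\varepsilon n_3$ frequencies are heavy. Let $R'\ge(1-\varepsilon)R$ be $r$ times the number of light frequencies.

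Fix a tensor $X_{\rm h}$ supported on the heavy frequencies, whose $k$-th slice has $r$ nonzero singular values, all equal to $\Lambda^{-1/2}\|X_{\star,k}\|$. Then $\|X_{\rm h}\|_F\le1$. Write $\Xs-X_{\rm h}=\mu Y$ with $\|Y\|_F=1$ and $1\le\mu\le\sqrt2$. On the light frequencies, let $U,V$ have independent Haar-distributed slices with $r$ orthonormal columns, subject to conjugate symmetry. Define
\[
Z=UV^H/\sqrt{R'},\qquad X_0=X_{\rm h}+2\mu Z,\qquad E_0=X_0-\Xs=\mu(2Z-Y).
\]
Then $Z$ is a unit tensor orthogonal to $Y$, and
\begin{equation}\label{eq:cand}
5\le\|E_0\|_F^2\le10,\qquad
\sigma_r(X_{0,k})\ge\max\bigl\{R^{-1/2},\sqrt{\varepsilon/\Lambda}\,\|X_{\star,k}\|\bigr\}\quad\text{for all }k.
\end{equation}
Call $\Xi$ \emph{admissible} if $\|\Xi\|_F=s$ and $X_0+\Xi$ has tubal rank at most $r$. Write $\Xi=aE_0+\Xi_\perp$ with $\Xi_\perp\perp E_0$. The candidate $X_0$ is \emph{good} for $\M$ if
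\[
\|\M E_0\|\le\varrho\qquad\text{and}\qquad\|\M\Xi_\perp\|\ge8\varrho\ \text{ for all admissible }\Xi .
\]

\medskip\noindent\emph{Step 2: the barrier.}
Fix a candidate, and condition on values of $\M Y$ and $\M Z$ with $\|\M Y\|=1+o(1)$ and $\|\M E_0\|\le\varrho$. We claim that the candidate is good with probability $1-o(1)$, uniformly in these choices.

Let $\bar P,\bar Q$ project onto the orthogonal complements of the column and row spaces of $X_0$, and let $\Xi_N=\bar P\Xi\bar Q$. Lemma~\ref{lem:match} with $K=1$ and $\beta=0$ gives the local concavity inequality of \cite{bh}:
\begin{equation}\label{eq:concave}
|\ip S\Xi|\le s^2/2\quad\text{if }S=\bar PS\bar Q\text{ and }\|S_k\|\le\sigma_r(X_{0,k})\text{ for all }k .
\end{equation}
Taking $S=\sqrt{\varepsilon/\Lambda}\,\Xs$ gives $|\ip\Xs\Xi|\le s/20$. Since $\ip\Xs{E_0}=-1$, we get $|a|\le\|\Xi_\perp\|_F+s/20$. Combining this with $s\le\|\Xi_\perp\|_F+\sqrt{10}\,|a|$ yields $\|\Xi_\perp\|_F\ge s/5$.

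Let $\mathcal V$ be the span of $\Xs$ and of all $v\in\TT$ with $\bar Pv\bar Q=0$. It has dimension $d+1$ and contains $Y$ and $Z$. Let $\mathcal K$ consist of the unit tensors $v+b\,\Xi_N$ with $v\in\mathcal V$, $0\le b\le10/s$, and $\Xi$ admissible. Clipping the singular values of a standard Gaussian tensor at $C\sqrt n$ gives $g=g'+g''$ with $\|g'\|\le C\sqrt n$ and $\E\|g''\|_F^2\le Cn_3$, by the Gaussian tail bound for the norm of each slice. By \eqref{eq:cand} and \eqref{eq:concave},
\[
\E\sup_\Xi|\ip g{\Xi_N}|\le Cs^2\sqrt{nR}+Cs\sqrt{n_3}.
\]
By Jensen's inequality, the same bound holds with $\mathcal P_{\mathcal V^\perp}g$ in place of $g$. The component $\mathcal P_{\mathcal V}g$ contributes at most $\sqrt{d+1}$ to the width. Hence $\mathsf w(\mathcal K)\le(1+Cs+o(1))\sqrt d$. For small $c_1$, \eqref{eq:gordon} shows that an unconditioned Gaussian operator $\widetilde\M$ satisfies $\inf_{v\in\mathcal K}\|\widetilde\M v\|\ge\varepsilon/5$ with probability $1-o(1)$.

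On $E_0^\perp$, the conditioning fixes only the image of the unit tensor $E_1=(Z+2Y)/\sqrt5$, and $1\le\|\M E_1\|\le1.2$. Up to a rotation of $\mathbb R^m$, the conditioned operator on $E_0^\perp$ therefore has the law of $\widetilde\M\mathcal D$. Here $\mathcal D$ multiplies the $E_1$ coordinate by $\|\M E_1\|/\|\widetilde\M E_1\|$, which is at least $1/2$ with probability $1-o(1)$. In that case $\mathcal D\Xi_\perp$ lies in $\mathcal V+\Xi_N$ and has norm at least $s/10$, so its normalization is in $\mathcal K$. Thus $\|\widetilde\M\mathcal D\Xi_\perp\|\ge\varepsilon s/50=8\varrho$, which proves the claim.

\medskip\noindent\emph{Step 3: overlaps.}
Let $Z'=U'V'^H/\sqrt{R'}$ be an independent copy of $Z$. We claim that, for each fixed $u\in[0,1)$,
\begin{equation}\label{eq:overlap}
\Prob\bigl(|\ip Z{Z'}|\ge u\bigr)\le e^{o(m)}(1-u)^{(1-2\varepsilon)m/2}.
\end{equation}
Condition on $U',V'$. We have $|\ip Z{Z'}|\le a_1a_2$, where $a_1=\|U'^HU\|_F/\sqrt{R'}$ and $a_2=\|V'^HV\|_F/\sqrt{R'}$ are independent and lie in $[0,1]$. Realize $U$ as the polar factor of a standard Gaussian tensor $\Gamma$ in a real space of dimension $\ell=(n_1-r)R'$. Since $n_1/r\to\infty$, with probability at least $1/2$ the tensors $\Gamma/\|\Gamma\|_F$ and $U/\sqrt{R'}$ differ by $o(1)$ in Frobenius norm. This event depends only on $\Gamma^H\Gamma$, so it is independent of $U$.

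The tensors with columns in the range of $U'$ form a subspace of dimension $rR'=o(\ell)$. By the beta tail bound, the projection of a uniform unit vector onto it has norm at least $u$ with probability at most $e^{o(\ell)}(1-u^2)^{\ell/2}$. The same bound follows for $a_1$, and likewise for $a_2$. Now use $(1-a_1^2)(1-a_2^2)\le(1-a_1a_2)^2$ and a union bound over an arbitrarily fine finite grid. This gives $\Prob(a_1a_2\ge u)\le e^{o(\ell)}(1-u)^\ell$. Since $\ell\ge(1-2\varepsilon-o(1))m/2$, \eqref{eq:overlap} follows.

\medskip\noindent\emph{Step 4: the second moment.}
Condition on $z=\M Y/2$. We may assume $\|z\|^2=1/4+o(1)$. Let $\phi$ be the density of $\mathcal N(0,tI/m)$, and put
\[
\psi(Z)=\phi(z-\M Z),\qquad H=\E_Z\bigl[\psi(Z)\mathbf 1\{X_0\text{ is good}\}\bigr].
\]
The mean $\bar\psi=\E_\M\psi(Z)$ is the density of $\mathcal N(0,(1+t)I/m)$ at $z$. Under the law of $\M$ tilted by $\psi(Z)/\bar\psi$, the vector $\M Z$ is Gaussian with mean $z/(1+t)$ and covariance $tI/((1+t)m)$. So $\|\M E_0\|=2\mu\|\M Z-z\|\le4\sqrt t=\varrho$ with probability $1-o(1)$. The tilt does not change the law of $\M$ given $\M Y$ and $\M Z$. Step 2 therefore gives $\E H\ge\bar\psi/2$ for large $m$.

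Put $x=\ip Z{Z'}/(1+t)$. Evaluating the joint Gaussian density at $(z,z)$ gives
\[
\frac{\E_\M\psi(Z)\psi(Z')}{\bar\psi^2}
=(1-x^2)^{-m/2}\exp\Bigl(\frac{m\|z\|^2x}{(1+t)(1+x)}\Bigr)
\le e^{o(m)}(1-|x|)^{-m/2}(1+|x|)^{-m/4},
\]
where we used $x/(1+x)\le\log(1+|x|)$. Partition the range of $|x|$ into short intervals and apply \eqref{eq:overlap}. This gives
\[
\frac1m\log\frac{\E H^2}{\bar\psi^2}\le o(1)+\max_{0\le u\le1/(1+t)}
\Bigl[-\varepsilon\log(1-u)-\tfrac14\log(1+u)\Bigr].
\]
The function in brackets is convex and vanishes at $0$. At the right endpoint it is at most $\varepsilon\log(2/t)-\frac14\log\frac32$. This is negative when $c$ is small, because $t$ is a constant multiple of $\varepsilon^4/\Lambda$. Hence $\Prob(H>0)\ge(\E H)^2/\E H^2\ge e^{-o(m)}$.

\medskip\noindent\emph{Step 5: concentration.}
The set of operators that admit a good candidate has probability at least $e^{-o(m)}$. By Gaussian concentration, with probability $1-o(1)$ the operator $\M$ is within Frobenius distance $\varrho/2$ of some $\M'$ in this set. Let $X_0$ be good for $\M'$. For admissible $\Xi$ we have $|a|\le1$, so $\|\M'(E_0+\Xi)\|\ge6\varrho$. Both $E_0$ and $E_0+\Xi$ have norm at most $4$. Therefore
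\[
\|\M E_0\|\le3\varrho<4\varrho\le\|\M(E_0+\Xi)\| .
\]
The minimum of $\|\M(X-\Xs)\|$ over tensors of tubal rank at most $r$ with $\|X-X_0\|_F\le s$ is thus attained at distance less than $s$ from $X_0$. This gives a local minimizer with $\|X-\Xs\|_F\ge\sqrt5-s\ge2$. Finally, the model is a finite union of manifolds of dimension at most $d<m$. So almost surely $\Xs$ is its only exact fit \cite{enp}, and the minimizer is not global.
\end{proof}

\subsection{The Exact t-RIP Threshold of a Target}

Lemma~\ref{lem:match} loses nothing against a worst-case operator. For $0<\delta<1$, define
\begin{gather*}
h_\delta(\sigma,\tau)=\min\Bigl\{(\tau-\sigma)_+^2,\ \tau^2+\min_{0\le s\le\tau/(1-\delta)}\bigl[(\sigma-s)^2-\delta^2s^2\bigr]\Bigr\},\\
\delta_\star=\inf\Bigl\{\delta\in(0,1):\ \sum_{i=1}^rh_\delta(\sigma_{k,i},\tau)<0\text{ for some $k$ and some }\tau>0\Bigr\}.
\end{gather*}
The set is nonempty: take a nonzero slice, $\tau=(1-\delta)\sigma_{k,1}$, and $\delta$ close to one.

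\begin{theorem}\label{thm:rip}
Let $\Xs$ be any nonzero target, and let $w=0$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $\M$ has the $(r+r_\star,\delta)$-t-RIP with $\delta<\delta_\star$, then every second-order critical point satisfies $UV^H=\Xs$.
\item If $\delta_\star<\delta<1$ and $\min(n_1,n_2)\ge r+r_\star$, then $f$ has a nonglobal local minimizer for some $\M$ that has the $(s,\delta)$-t-RIP for every $s$.
\item The threshold satisfies
\[
\delta_\star\ge\Bigl(1+\sqrt{\frac{\nu}{\nu+r-r_\star}}\Bigr)^{-1}.
\]
\end{enumerate}
\end{theorem}

For $\nu=r_\star$, the bound in (iii) is the matrix threshold of \cite{zhang,mz}. It is strictly larger whenever $\nu<r_\star<r$. The construction in (ii) extends the counterexamples of those papers to an arbitrary spectrum.

\begin{proof}
(i) Suppose $E\ne0$, and fix $\delta<\delta'<\delta_\star$. Let $P_0$ project onto the sum of the column spaces of $X$ and $\Xs$, and $Q_0$ onto the sum of their row spaces. The subspace $\{Z=P_0ZQ_0\}$ contains $E$, and its elements have tubal rank at most $r+r_\star$. Hence $G'=P_0GQ_0$ satisfies $\|G'-E\|_F<\delta'\|E\|_F$. By Lemma~\ref{lem:soc}, $G'X^H=0$, $X^HG'=0$ and $\|G'_k\|\le(1+\delta')\tau_k$. With $S=-G'/(1-\delta'^2)$, the strict inequality is equivalent to
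\begin{equation}\label{eq:ball}
\|E\|_F^2-2\ip S\Xs+(1-\delta'^2)\|S\|_F^2<0 .
\end{equation}
Apply Lemma~\ref{lem:match} with $K=1/(1-\delta')$ and $\beta=1-\delta'^2$. Some slice then has $\tau_k>0$ and $\sum_ih_{\delta'}(\sigma_{k,i},\tau_k)<0$, contrary to $\delta'<\delta_\star$.

(ii) Choose $\delta'<\delta$, $k$ and $\tau$ with $\sum_ih_{\delta'}(\sigma_{k,i},\tau)<0$. Let $J$ be the set of indices at which the second branch of $h_{\delta'}$ is strictly smaller, and let $s_i$ be the minimizers there. Then $\emptyset\ne J\subseteq[\rho_k]$. Work in singular bases of $X_{\star,k}$. Let $X_k$ be diagonal, with entries $\max(\sigma_{k,i},\tau)$ for $i\in[r]\setminus J$, entries $\tau$ for $r<i\le r+|J|$, and zeros elsewhere. Let $S_k$ be diagonal with entries $s_i$ on $J$ and zeros elsewhere. Use conjugates at the paired frequency, and set $X_l=X_{\star,l}$ and $S_l=0$ at all other frequencies. Then \eqref{eq:ball} holds. Thus $G=-(1-\delta'^2)S$ satisfies $\|G-E\|_F\le\delta'\|E\|_F$ and $\|G_k\|\le(1+\delta')\tau$.

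Let $\mathbb D$ be the space of tensors supported on frequency $k$ and its pair that are real and diagonal in these bases. A multiple of a reflection gives a symmetric map $\mathcal R$ on $\mathbb D$ with $\|\mathcal R\|\le\delta'$ and $\mathcal RE=G-E$. Choose $\M$ so that $\M^*\M$ equals $I+\mathcal R$ on $\mathbb D$ and $(1+\delta)I$ on $\mathbb D^\perp$. It has the required t-RIP, and $\M^*\M E=G$.

Let $X+\Xi$ have tubal rank at most $r$, with $\|\Xi\|<\tau$. Partition slice $k$ according to the support of $X_k$. The rank constraint gives $\Xi_{22}=\Xi_{21}(X_{11}+\Xi_{11})^{-1}\Xi_{12}$. With $b=\|\Xi_{12}\|_F^2+\|\Xi_{21}\|_F^2$, it follows that $\|\Xi_{22}\|_*\le b/(2\tau-2\|\Xi\|)$. The slice $G_k$ lies in the $22$ block, and the off-diagonal blocks are orthogonal to $\mathbb D$. If $\iota\in\{1,2\}$ is the number of modified frequencies, then
\[
\|\M(E+\Xi)\|^2-\|\M E\|^2=2\ip G\Xi+\|\M\Xi\|^2
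\ge\iota\,b\Bigl[1+\delta-\frac{(1+\delta')\tau}{\tau-\|\Xi\|}\Bigr].
\]
This is nonnegative for small $\Xi$, so $X$ is a local minimizer. It is not global, since $\M$ is injective and $E\ne0$.

(iii) Fix $\delta,k,\tau$, define $J$ as above with $\delta$ in place of $\delta'$, and put $t=\tau/(1-\delta)$ and $a=\delta^2/(1-\delta)^2$. For $0\le s\le t$,
\[
\delta^2s^2-(\sigma-s)^2\le\delta^2\bigl[s^2-(\sigma-s)^2\bigr]\le\delta^2(2t\sigma-\sigma^2).
\]
By \eqref{eq:nu} and $2t\sigma-\sigma^2\le t^2$, the sum of the right side over $J$ is at most $a\tau^2\min(|J|,\nu)$. Also $h_\delta(0,\tau)=\tau^2$. Therefore
\[
\sum_ih_\delta(\sigma_{k,i},\tau)\ge\tau^2\bigl[r-\rho_k+|J|-a\min(|J|,\nu)\bigr]
\ge\tau^2\bigl[r-r_\star-(a-1)_+\nu\bigr].
\]
This is nonnegative whenever $a\le(\nu+r-r_\star)/\nu$, which is the stated bound.
\end{proof}

\section{Illustration: Geometric Spectra}\label{sec:ill}

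Let every slice have singular values $\gamma,\gamma^2,\dots,\gamma^{r_\star}$, with $0<\gamma<1$. Expanding the square in the definition of $\nu$ gives $\nu\le(1+\gamma)/(1-\gamma)$.

\medskip\noindent{\bf Worst-case operators.}
Take $\gamma=1/2$, $r_\star=100$ and $\delta=0.9$. The condition $\delta<1/(1+\sqrt{r_\star/r})$ requires $r>8100$. Theorem~\ref{thm:rip}(iii) requires only $r-r_\star>80\nu$, so $r=341$ suffices.

\medskip\noindent{\bf Gaussian operators.}
At exact width, Theorems~\ref{thm:main} and~\ref{thm:lower} match.

\begin{corollary}
There are absolute constants $c,C,\Lambda_0$ such that the following holds for each fixed $\Lambda\ge\Lambda_0$ and $\varepsilon>0$. Consider noiseless Gaussian problems with the spectra above, in which $r=r_\star$, $\ r(1-\gamma)=\Lambda$, $\ n_1=n_2$, $\ n_1/r\to\infty$ and $m/d\to1+\varepsilon$. With probability tending to one, $f$ has no nonglobal second-order critical point if $\varepsilon\ge C/\log\Lambda$, and it has a nonglobal local minimizer if $\varepsilon\le c/\log\Lambda$.
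\end{corollary}

\begin{proof}
We have $\nu\le2r/\Lambda$, and all the functions $\rho_k(\cdot)$ coincide. So the target is $\sqrt{2/\Lambda}$-graded, and Theorem~\ref{thm:main} gives the first claim. Also $\gamma^{2i}\ge1/2$ for $0\le i\le r/(4\Lambda)$, so $\nu_0=\sum_{i=0}^{r-1}\gamma^{2i}\ge r/(8\Lambda)$. Theorem~\ref{thm:lower} gives the second claim.
\end{proof}

For $\gamma\ge1/2$, the parameter $\Lambda$ is comparable to the logarithm of the condition number $\kappa$ of the target. The critical oversampling therefore has order $1/\log\log\kappa$, and it tends to zero as the target becomes more ill-conditioned.

\section{Conclusion}\label{sec:concl}

A decaying spectrum makes an exact-width factorization overparameterized at most scales. We proved that this gives a benign and noise-stable landscape with $(1+\varepsilon)d$ Gaussian measurements, and that the decay required has the right order for geometric spectra. The same mechanism determines the exact t-RIP threshold of each target.

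The Gaussian results have limits. Theorem~\ref{thm:main} needs a width exponential in $1/\varepsilon$, so it does not explain the rank-three experiment of \cite{src}. Theorem~\ref{thm:lower} shows that such a width is necessary, but only for square slices with $r=o(n_1)$. We do not know whether condition (b) of Definition~\ref{def:graded} can be removed at exact width, and we have not derived convergence rates for any algorithm.

\end{document}
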